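# SMOOTH AND ANALYTIC SECTIONS OF SET-VALUED MAPS GENERATED BY SOLID DIFFERENTIAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differential inclusion $\dot x\in\Phi(t,x)$ in $\mathbb R^n$ is written as $0\in P(x)$ in the space of continuous functions. Let $\Phi$ be lower semicontinuous and locally bounded, with closed values whose convex hulls have interior points. We prove that $P$ has a globally defined real-analytic section, although $\Phi$ need not have any differentiable section. This fails without the interior condition, and it fails for the $W^{1,1}$ norm on the values. When $\Phi$ is also continuous and autonomous, we give a necessary and sufficient condition for $P$ to have a continuously differentiable regular local section at every point of its graph.

*Key words and phrases.* Regular local section, differential inclusion, entire map, relaxation, convex integration.

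## 1. Introduction

A constraint $0\in P(x)$ can be treated by the classical Lusternik theorem once the multifunction $P$ has suitable smooth sections. Khanh and Luu [11] obtain Fritz John and Kuhn-Tucker conditions in this way. Their assumption $(i_2)$ asks for a continuously differentiable local section through every point of $P(x_0)$, and their assumption $(i_1)$ asks for such sections with further properties. The intended application is to differential inclusions, so it is natural to ask which differential inclusions have these sections. An obvious source is a smooth section of the right-hand side, but there may be none. We show that in the space of continuous functions none is needed.

Let $X=C([0,1],\mathbb R^n)$ with the uniform norm, and put $(Iv)(t)=\int_0^tv(s)\,ds$. For $\Phi:\mathbb R\times\mathbb R^n\rightsquigarrow\mathbb R^n$, the problem
$$\dot x(t)\in\Phi(t,x(t))\ \text{ a.e.},\qquad x(0)=\xi_0,$$
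is the inclusion $0\in P(x)$, where $P,N:X\rightsquigarrow X$ are given by
$$P(x)=x-\xi_0-N(x),\qquad N(x)=\{Iv:\ v\in L^\infty,\ v(t)\in\Phi(t,x(t))\text{ a.e.}\}.$$
As in [11], a *local section* of $P$ at $(x_0,p_0)\in\operatorname{gr}P$ is a map $p$ defined near $x_0$ with $p(x)\in P(x)$ and $p(x_0)=p_0$. It is *regular* if its Fréchet derivative $p'(x_0)$ is onto. Sections $p$ of $P$ correspond to sections $\sigma$ of $N$ by $p(x)=x-\xi_0-\sigma(x)$.

For nonconvex $\Phi$, the general results known to us give continuous sections. They go back to Antosiewicz and Cellina [1] and were extended to general decomposable values by Bressan and Colombo [2]. Tolstonogov [14] showed that on compact sets they approximate the continuous sections of the convexified map. Solutions depending continuously on the initial point were constructed by Cellina [4] for Lipschitz $\Phi$, and by Bressan and Crasta [3] for a class containing the continuous multifunctions of Definition 1 below. For smooth control systems, the mixing of controls in [9] satisfies a Lipschitz estimate. Directionally differentiable sections for convex values in $\mathbb R^n$ are studied in [7].

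We work under an interior condition familiar from the Baire category method [5].

**Definition 1.** A multifunction $\Phi:\mathbb R^d\rightsquigarrow\mathbb R^n$ is called *solid* if it is lower semicontinuous and locally bounded, its values are closed, and $K(z):=\operatorname{conv}\Phi(z)$ has nonempty interior for every $z$.

A solid multifunction has closed graph exactly when it is continuous in the Hausdorff metric.

**Definition 2.** A map between real Banach spaces is called *smooth* if it is $C^\infty$ and it and each of its derivatives are bounded on bounded sets. It is called *entire* if it extends to a holomorphic map between the complexifications which is bounded on bounded sets.

Entire maps are smooth and real-analytic. We prove that $P$ has an entire section whenever $\Phi$ is solid (Theorem 2). For continuous solid $\Phi$ we give a first-order condition on $K$ which is sufficient for a $C^1$ regular section through a prescribed point (Theorem 3). In the autonomous case this leads to an exact criterion for such sections to exist through all points (Theorem 4). These results rest on Theorem 1, which turns selections of $\operatorname{int}K$ into selections of $\Phi$ smoothly.

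The method is convex integration [8]. The use of symmetric segments in Lemma 1, and of fast oscillations to obtain strong convergence, is standard there (see [6], [12]). The additional difficulty is that $x$ ranges over a whole function space. No frequency fixed in advance is fast for every $x$, and $X$ has no smooth partitions of unity. We overcome this by making the oscillations cancel exactly and by letting a "clock", which depends smoothly on the data, decide when they are applied.

We shall use the following notation. Points of $E=\mathbb R^d\times\mathbb R^n$ are written $y=(z,v)$, and $y+b$ means $(z,v+b)$ for $b\in\mathbb R^n$. The closed unit ball of $\mathbb R^n$ is $B$. For solid $\Phi$ put
$$O=\{(z,v):v\in\operatorname{int}K(z)\},\qquad \delta(z,v)=\operatorname{dist}(v,\Phi(z)).$$
By lower semicontinuity, $\delta$ is upper semicontinuous. Also $O$ is open, since an interior point of $K(z)$ is interior to the hull of finitely many points of $\Phi(z)$.

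Fix a nondecreasing $\omega:(0,1]\to(0,1]$ with $r/\omega(r)\to0$ as $r\to0$. Let $H_\omega$ be the Banach space of all $w\in X$ with $w(0)=0$ and
$$\|w\|_\omega:=\sup_{s\ne t}\frac{|w(t)-w(s)|}{\omega(|t-s|)}<\infty .$$
This norm dominates the uniform norm, and $I:L^\infty\to H_\omega$ is bounded.

Two known results will be needed.

**(S)** (Scheinberg [13]). If $g,e:\mathbb R^q\to\mathbb R$ are continuous and $e>0$, there is an entire function $\tilde g$, real on $\mathbb R^q$, with $|\tilde g-g|<e$ on $\mathbb R^q$.

**(JN)** (Jankov, von Neumann; see [10, Theorem 18.1]). A Borel subset of $[0,1]\times\mathbb R^q$ has a Lebesgue measurable selection over its projection to $[0,1]$.

## 2. Existence of smooth sections

Put $\mathcal L=L^\infty([0,1],E)$.

**Theorem 1.** *Let $\Phi:\mathbb R^d\rightsquigarrow\mathbb R^n$ be solid, let $R,\varepsilon>0$ and let $m\in\mathbb N$.*

*(a) Let $\Gamma\subset\operatorname{gr}\Phi$ be closed in $E$. There is a smooth map $\Theta:\mathcal L\to H_\omega$ such that*

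*(i) $\Theta(y)(1)=0$ for all $y$, and $\|\Theta^{(i)}(y)\|\le\varepsilon$ for $0\le i\le m$, $\|y\|_\infty\le R$;*

*(ii) if $y=(z,v)$ takes its values in $O\cup\operatorname{gr}\Phi$, then $Iv+\Theta(y)=Iv^*$ for some $v^*\in L^\infty$ with $v^*(t)\in\Phi(z(t))$ a.e.;*

*(iii) if $y$ takes its values in $\Gamma$, then $\Theta$ and all its derivatives vanish at $y$;*

*(iv) for each $y\in\mathcal L$ and $\gamma>0$ there is $C$ such that*
$$\|\Theta'(y)w\|_\infty\le\gamma\|w\|_\infty+C\|w\|_1\quad\text{for all }w\in\mathcal L.$$

*(b) Let $D\subset O$ be closed in $E$. There is an entire map $\Theta:\mathcal L\to H_\omega$ which satisfies (i), and satisfies the conclusion of (ii) for all $y$ with values in $D$.*

Fix a $C^\infty$ function $\beta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $\kappa>0$ put
$$\psi_\kappa(c,c',\tau)=\beta\Big(\frac{\tau-c}\kappa\Big)\,\beta\Big(\frac{c'-\tau}\kappa\Big).$$
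This function vanishes unless $c+\kappa<\tau<c'-\kappa$, and it equals $1$ if $c+2\kappa\le\tau\le c'-2\kappa$.

**Lemma 1.** *Let $\Phi$ and $\Gamma$ be as in Theorem 1, let $Q\subset O$ be compact and let $\gamma>0$. There is a $C^\infty$ function $a:E\times E\times\mathbb R\to\mathbb R^n$ with compact support in $(O\setminus\Gamma)^2\times\mathbb R$ such that*
$$y+a(y,y',\tau)\in O,\quad y'-a(y,y',\tau)\in O\qquad(y,y'\in O,\ \tau\in\mathbb R),\tag{1}$$
$$\delta(y)\le\gamma+4(n+1)\int_0^1|a(y,y,\tau)|\,d\tau\qquad(y\in Q).\tag{2}$$

*Proof.* The set $Q'=\{y\in Q:\delta(y)\ge\gamma\}$ is compact and disjoint from $\Gamma$. For $\bar y=(\bar z,\bar v)\in Q'$ write $\bar v=\sum_{i=0}^n\lambda_iv_i$, a convex combination of points of $\Phi(\bar z)$ with $\lambda_0\ge1/(n+1)$. Put $b=\lambda_0(v_0-\bar v)/2$. Both points
$$\bar v+2b=(1-\lambda_0)\bar v+\lambda_0v_0,\qquad \bar v-2b=\lambda_0\bar v+\sum_{i\ge1}\lambda_iv_i$$
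lie in $K(\bar z)$, so $\bar y\pm b\in O$. Moreover $0<\delta(\bar y)\le2(n+1)|b|$. Hence $Q'$ is covered by open sets $V_1,\dots,V_q\subset O\setminus\Gamma$, with vectors $b_i$ such that
$$y\pm b_i\in O\quad\text{and}\quad\delta(y)\le4(n+1)|b_i|\qquad(y\in V_i).$$

Take $C^\infty$ functions $\varphi_i,\chi_i:E\to[0,1]$ with compact support in $V_i$ such that $\sum\varphi_i\le1$, $\sum\varphi_i=1$ on $Q'$, and $\chi_i=1$ on $\operatorname{supp}\varphi_i$. With $S_0=0$ and $S_i=\varphi_1+\dots+\varphi_i$, define
$$a(y,y',\tau)=\sum_{i=1}^q\psi_\kappa(S_{i-1}(y),S_i(y),\tau)\,\chi_i(y')\,b_i .$$
At most one term is nonzero. If it is the $i$-th, then $\varphi_i(y)>0$, $\chi_i(y')>0$ and $0<\tau<1$. This gives the assertion on the support and, by convexity, (1). For $y\in Q'$,
$$\int_0^1|a(y,y,\tau)|\,d\tau\ge\sum_i(\varphi_i(y)-4\kappa)|b_i|\ge\frac{\delta(y)}{4(n+1)}-4\kappa\sum_i|b_i| .$$
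So (2) holds on $Q'$ for small $\kappa$. On $Q\setminus Q'$ it is trivial. □

*Proof of Theorem 1.* We treat both cases together, with $\Gamma=\emptyset$ in case (b).

*Step 1. Finite-dimensional data.* We choose inductively compact sets $Q_1\subset Q_2\subset\dots\subset O$ such that every compact subset of $O$ lies in one of them. Given $Q_k$, let $a_k$ be provided by Lemma 1 with $Q=Q_k$ and $\gamma=1/k$. By (1), the points
$$y+\lambda a_k(y,y',\tau),\quad y'-\lambda a_k(y,y',\tau),\qquad(y,y',\tau)\in\operatorname{supp}a_k,\ \lambda\in[0,1],$$
form a compact set $M_k\subset O$. Choose $r_k>0$ and $Q_{k+1}$ so that $M_k+r_kB\subset Q_{k+1}$.

Let $1\le L_1\le L_2\le\dots$ be such that $L_k$ bounds $|a_k|$ and the Lipschitz constant of $a_k$. Choose numbers $\kappa_j>0$ and a nonincreasing $C^\infty$ function $\theta:\mathbb R\to(0,\infty)$ such that, for all $k\ge1$,
$$\bar\kappa_k:=\sum_{j\ge k}\kappa_j\le\min\Big\{r_k,\frac1{9kL_k}\Big\},\qquad 2\theta(2k-1)\le\frac1{(kL_k)^2}.\tag{3}$$
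Define the $C^\infty$ functions
$$\alpha(c,e)=\tfrac12\big(1-\beta(e/\theta(c))\big),\qquad g_j^0(c,c',s,\tau,y,y')=\sum_{k\ge1}\psi_{\kappa_j}(c,c',2k+s)\,a_k(y,y',\tau).$$
The sum is locally finite. Note that $\alpha=1/2$ if $e\le\theta(c)$ and $\alpha=0$ if $e\ge2\theta(c)$.

In case (a) put $\alpha_j=\alpha$ and $g_j=g_j^0$.

In case (b) the sets $D\cap\{|z|\le k\}$ are compact. So there is a continuous $r_0:\mathbb R^d\to(0,1]$ with $y+r_0(z)B\subset O$ for all $y=(z,v)\in D$. By (S) choose entire $\alpha_j$ and $g_j$ such that, for real arguments,
$$\alpha\le\alpha_j\le\alpha+\kappa_j,\qquad|g_j-g_j^0|\le\kappa_j\min\{r_0(z),r_0(z')\},\tag{4}$$
where $y'=(z',v')$. We call $g_j-g_j^0$ the *error* of step $j$.

*Step 2. The iteration.* Let $\ell_1>\ell_2>\dots$ be negative powers of $2$ with $\ell_j\le\kappa_j$, to be fixed in Step 3. Divide $[0,1)$ into *$j$-blocks* $[s,s+\ell_j)$, and let $E_j$ be the operator of averaging over each $j$-block.

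For $y\in\mathcal L$ start with $y_1=y$, $c_1=0$, and put
$$e_j=\int_0^1|y_j-E_jy_j|^2dt,\qquad c_{j+1}=c_j+\alpha_j(c_j,e_j).$$
On a $j$-block $[s,s+\ell_j)$, for $\tau\in[0,1)$, let $t^+=s+\tau\ell_j/2$ and $t^-=t^++\ell_j/2$. Put
$$y_{j+1}(t^\pm)=y_j(t^\pm)\pm g_j\big(c_j,c_{j+1},s,\tau,y_j(t^+),y_j(t^-)\big).\tag{5}$$
Thus $y_j=(z,v_j)$, and $u_j:=v_{j+1}-v_j$ satisfies $E_ju_j=0$. We define
$$\Theta(y)=\sum_{j\ge1}Iu_j .\tag{6}$$

The number $c_j$ is the clock. Up to errors, it advances only when $y_j$ is nearly constant on the $j$-blocks. While it runs through $[2k,2k+1]$, the oscillation $a_k$ is applied once, from left to right along $[0,1]$.

More precisely, $0\le c_{j+1}-c_j\le5/8$. If the $k$-th term of $g_j^0$ is nonzero somewhere on a $j$-block $J$, then, since $\ell_j\le\kappa_j$,
$$2k+J\subset(c_j,c_{j+1}).\tag{7}$$
Hence step $j$ uses at most one $a_k$, and then $k\le j$. We say that $t$ is *moved* at step $j$ if the value of $g_j^0$ corresponding to $t$ in (5) is nonzero.

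*Step 3. Regularity of $\Theta$.* Suppose that $\ell_1,\dots,\ell_{j-1}$ are fixed and that $y\mapsto(y_j,c_j)$ is smooth (entire in case (b)). Then the same holds for $y\mapsto(u_j,c_{j+1})$, because $e_j$ is a continuous quadratic form in $y_j$ and superposition with a $C^\infty$ (entire) function is smooth (entire) on $L^\infty$.

The number $\ell_j$ enters only through $E_j$, through the substitutions $f\mapsto f(t^\pm)$, and through the arguments $s,\tau\in[0,1]$. These linear operators have norm one on $L^\infty$. Consequently, on the ball of radius $R+j$, the map $u_j$ and its derivatives of order at most $m+j$ have a bound *independent of $\ell_j$*. In case (b) the holomorphic extension of $u_j$ has such a bound on the complex ball of that radius.

All these maps take values in $\ker E_j$. If $E_ju=0$, then $|Iu(t)-Iu(t')|\le\|u\|_\infty\min\{|t-t'|,2\ell_j\}$, and so
$$\|Iu\|_\omega\le\|u\|_\infty\sup_{0<r\le2\ell_j}\frac r{\omega(r)} .$$
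We fix $\ell_j$ so small that the corresponding bounds for $Iu_j$ are at most $2^{-j}\varepsilon$. Then (6) converges with all derivatives uniformly on bounded sets, and in case (b) also on bounded complex sets. So $\Theta$ is smooth, respectively entire, and (i) holds.

Consider case (a). The projections of $\operatorname{supp}a_1,\dots,\operatorname{supp}a_j$ to the first factor are compact and disjoint from $\Gamma$. If $y$ takes its values in $\Gamma$, then $u_1,\dots,u_j$ therefore vanish in a neighborhood of $y$. This gives (iii).

The operator $E_j$ and the substitutions are bounded on $L^1$ as well. By the chain rule and induction, $c_j'(y)$ is bounded for the $L^1$ norm, and $u_j'(y)$ is bounded from the $L^1$ norm to the $L^1$ norm. Since $\|Iu\|_\infty\le\|u\|_1$ and the tails of $\sum Iu_j'(y)$ tend to zero in operator norm, (iv) follows.

*Step 4. The values of the iterates.* From now on fix $y$ with values in $O\cup\operatorname{gr}\Phi$ in case (a), or in $D$ in case (b).

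Until $t$ is first moved, $y_j(t)$ equals $y(t)$ in case (a), and by (4) it stays in the compact set $y(t)+r_0(z(t))B\subset O$ in case (b). If $t$ is moved at step $j$ using $a_k$, its new value lies in $M_k$ up to the error of that step. The errors of all steps from $j\ge k$ on add up to at most $\bar\kappa_k\le r_k$. So the value stays in $Q_{k+1}$ until the next move.

In particular $v_j(t)\in K(z(t))$, and the sequence $(y_j)$ is bounded in $\mathcal L$.

*Step 5. Strong convergence.* We claim that $c_j\to\infty$. Suppose that $c_j\le k_0$ for all $j$, with $k_0$ an integer. By (7),
$$\|y_{j+1}-y_j\|_1\le L_{k_0}(c_{j+1}-c_j)+\kappa_j .$$
So $(y_j)$ converges in $L^1$ and, being bounded, in $L^2$. The contractions $E_j$ tend strongly to the identity of $L^2$, hence $e_j\to0$. Then $e_j\le\theta(k_0)\le\theta(c_j)$ and $c_{j+1}-c_j\ge1/2$ for all large $j$, a contradiction.

For $k\ge1$, the first $c_j$ exceeding $2k-1$ is at most $2k-3/8$. Let $j(k)$ be the first index from that one on with $\alpha(c_j,e_j)>0$. It exists because $c_j\to\infty$, and in between the clock gains at most $\bar\kappa_1\le1/9$. Put $y^k=y_{j(k)}$. Then $j(k)\ge k$ and, by (3),
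$$2k-1<c_{j(k)}<2k,\qquad\|y^k-E_{j(k)}y^k\|_2\le\frac1{kL_k}.\tag{8}$$

Since $E_ju_j=0$, the sequence $(E_jy_j)$ is a bounded martingale, so it converges in $L^2$. By (8), $y^k$ converges in $L^2$ to the same limit $y^*=(z,v^*)$. By (6), $\Theta(y)=I(v^*-v)$.

*Step 6. The limit lies in the graph of $\Phi$.* Put $\bar a_k(y)=\int_0^1|a_k(y,y,\tau)|\,d\tau$ for $y\in E$. This function is $2L_k$-Lipschitz and bounded by $L_k$.

By (7) and (8), the steps before $j(k)$ use only $a_1,\dots,a_{k-1}$. So Step 4 shows that, for a.e. $t$ and all large $k$, either $y^k(t)\in Q_k$ or $y^k(t)\in\operatorname{gr}\Phi$. In both cases, by (2),
$$\delta(y^k(t))\le\frac1k+4(n+1)\,\bar a_k(y^k(t)).\tag{9}$$

Now consider the steps $j(k)\le j<j(k+1)$. They use only $a_k$, and step $j$ moves only points of $T_j=[c_j-2k,\,c_{j+1}-2k)$. These intervals are disjoint and cover $[0,1]$. Call a $j$-block $[s,s+\ell_j)$ *full* if $\psi_{\kappa_j}(c_j,c_{j+1},2k+s)=1$. A full $j$-block lies in $T_j$. Every point of $T_j\cap[0,1)$ at distance at least $3\kappa_j$ from the ends of $T_j$ lies in a full $j$-block. Thus the full blocks of these steps are disjoint and cover $[0,1]$ up to measure $6\bar\kappa_k$.

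Let $J$ be a full $j$-block. Apart from step $j$, the steps under consideration add only errors on $J$. Therefore $|y_j-y^k|\le\bar\kappa_k$ on $J$, and $y^{k+1}(t^\pm)-y^k(t^\pm)$ differs from $\pm a_k(y_j(t^+),y_j(t^-),\tau)$ by at most $\bar\kappa_k$. The function $\bar y=E_{j(k)}y^k$ is constant on $J$. With $\Delta=|y^k-\bar y|$ we obtain
$$|y^{k+1}(t^\pm)-y^k(t^\pm)|\ge|a_k(\bar y,\bar y,\tau)|-L_k\big(\Delta(t^+)+\Delta(t^-)\big)-3L_k\bar\kappa_k .$$
Integrate over $J$, use $\bar a_k(\bar y)\ge\bar a_k(y^k)-2L_k\Delta$, and sum over the full blocks. Adding the contribution of the uncovered set, and using (3) and (8), we get
$$\int_0^1\bar a_k(y^k)\,dt\le\|y^{k+1}-y^k\|_1+4L_k\|\Delta\|_1+9L_k\bar\kappa_k\le\|y^{k+1}-y^k\|_1+\frac5k .$$

The right-hand side tends to zero. Along a subsequence, $y^k\to y^*$ and $\bar a_k(y^k)\to0$ a.e. The first component of $y^k$ is always $z$, and $\delta$ is continuous in $v$. So (9) gives $\delta(y^*(t))=0$ a.e., that is, $v^*(t)\in\Phi(z(t))$. □

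In the rest of the paper $z=(t,\xi)\in\mathbb R\times\mathbb R^n$. Since $O$ is open and its slices are nonempty and convex, a partition of unity gives a continuous function $f_0(t,\xi)$ whose graph lies in $O$.

**Theorem 2.** *Let $\Phi$ be solid. Then there is an entire map $\sigma:X\to H_\omega$ with $\sigma(x)\in N(x)$ for all $x\in X$.*

*Moreover, given a continuous section $f$ of $K$ and $R,\varepsilon>0$, one can choose $\sigma$ so that, whenever $\|x\|_\infty\le R$,*
$$\|\sigma(x)-If(\cdot,x(\cdot))\|_\infty\le\varepsilon$$
*and the section $p(x)=x-\xi_0-\sigma(x)$ of $P$ has an invertible derivative at $x$.*

*Proof.* It suffices to prove the second assertion, since one may take $f=f_0$. For $0<\lambda<1$ the graph of $(1-\lambda)f+\lambda f_0$ lies in $O$. Taking $\lambda$ small and applying (S), we find an entire $\tilde f$ with graph $D\subset O$ and with $|\tilde f-f|\le\varepsilon/2$ on $[0,1]\times RB$. The set $D$ is closed, and
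$$S(x)(t)=\big(t,x(t),\tilde f(t,x(t))\big)$$
defines an entire map $S:X\to\mathcal L$. With $\Theta$ from Theorem 1(b), the map
$$\sigma(x)=I\tilde f(\cdot,x(\cdot))+\Theta(S(x))$$
is an entire section of $N$.

For $\|x\|_\infty\le R$, the derivative of $x\mapsto x-I\tilde f(\cdot,x(\cdot))$ has the form $h\mapsto h-I(Ah)$ with $\|A\|_\infty\le C$, where $C$ does not depend on $x$. This Volterra operator has an inverse of norm at most $e^C$. On the same ball $S$ and $S'$ are bounded. By (i) we can therefore arrange that $\|\Theta\circ S\|\le\varepsilon/2$ and $\|(\Theta\circ S)'\|<e^{-C}$ there. □

**Corollary 1.** *Let $\Phi$ be solid. Let $\lambda\mapsto\bar x_\lambda$ be a real-analytic map from an open subset of a Banach space into $W^{1,\infty}([0,1],\mathbb R^n)$. Suppose that $(t,\bar x_\lambda(t),\dot{\bar x}_\lambda(t))$ lies a.e. in a compact subset of $O$ independent of $\lambda$. Then for every $\varepsilon>0$ there are solutions $x_\lambda$ of $\dot x\in\Phi(t,x)$ such that $\lambda\mapsto x_\lambda\in X$ is real-analytic, $\|x_\lambda-\bar x_\lambda\|_\infty\le\varepsilon$, and $x_\lambda=\bar x_\lambda$ at $t=0$ and $t=1$.*

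*Proof.* We may assume that $\varepsilon\le1$ and that the closed $\varepsilon$-neighborhood $D$ of the compact set lies in $O$. Apply Theorem 1(b) with $m=1$, with $\varepsilon/2$ in place of $\varepsilon$, and with $R$ so large that the ball of radius $R$ contains $D$. Then
$$w\mapsto\Theta(t,\bar x_\lambda+w,\dot{\bar x}_\lambda)$$
is a contraction of the closed $\varepsilon$-ball of $X$ into its interior. Its fixed point $w_\lambda$ is analytic in $\lambda$ by the analytic implicit function theorem. By (i) and (ii), $x_\lambda=\bar x_\lambda+w_\lambda$ has the required properties. □

If $\Phi$ is bounded and solid, the corollary applies to the solutions of $\dot x=\tilde f(t,x)$ with initial values in a ball. The inclusion then has solutions depending analytically on the initial value in that ball.

We pass to sections through a prescribed point. The velocity is now only measurable and may lie on the boundary of $K$, as is typical of optimal trajectories.

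**Theorem 3.** *Let $\Phi$ be solid and continuous, let $x_0\in X$, and let $v_0$ be measurable with $v_0(t)\in\Phi(t,x_0(t))$ a.e. Let $A\in L^\infty([0,1],\mathbb R^{n\times n})$ and put*
$$\mu(t,r)=\sup_{0<|\eta|\le r}\frac{\operatorname{dist}\big(v_0(t)+A(t)\eta,\ K(t,x_0(t)+\eta)\big)}{|\eta|}.$$
*Assume that $\mu(\cdot,\bar r)\in L^\infty$ for some $\bar r>0$, and that $\mu(t,r)\to0$ as $r\to0$ for a.e. $t$.*

*Then $N$ has a $C^1$ local section $\sigma$ at $(x_0,Iv_0)$ with $\sigma'(x_0)h=I(Ah)$. The corresponding section of $P$ is regular.*

*Proof.* The function $\mu$ is measurable in $t$ and nondecreasing in $r$. For $0\le r\le\bar r/4$ put
$$\rho(t,r)=r^2+\int_0^{2r}\Big(\frac1q\int_q^{2q}\mu(t,q')\,dq'\Big)dq .$$
Then $\rho(t,r)>r\mu(t,r)$ for $r>0$. Also $\rho(t,\cdot)$ is $C^1$, its derivative is bounded uniformly in $t$, and $\rho(t,0)=\rho_r(t,0)=0$.

Let $b(t)=f_0(t,x_0(t))$. By compactness there is $\gamma>0$ with $b(t)+\gamma B\subset K(t,x_0(t)+\eta)$ for all $t\in[0,1]$ and $|\eta|\le\gamma$. For $\eta$ in a small ball independent of $t$ we have $\lambda:=\rho(t,|\eta|)/\gamma<1$, and we put
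$$f(t,\eta)=(1-\lambda)\big(v_0(t)+A(t)\eta\big)+\lambda b(t).$$
This function is $C^1$ in $\eta$ with uniformly bounded derivative, $f(t,0)=v_0(t)$ and $f_\eta(t,0)=A(t)$.

If $\eta\ne0$, then $\lambda>0$ and $v_0+A\eta=k+e$ with $k\in K(t,x_0+\eta)$ and $|e|<\lambda\gamma$. Hence
$$f(t,\eta)=(1-\lambda)k+\lambda\Big(b+\frac{1-\lambda}\lambda\,e\Big)\in\operatorname{int}K(t,x_0+\eta).$$
So for $x$ near $x_0$ the function
$$S(x)(t)=\big(t,\ x(t),\ f(t,x(t)-x_0(t))\big)$$
takes its values in $O\cup\operatorname{gr}\Phi$. With $\Theta$ from Theorem 1(a) for $\Gamma=\operatorname{gr}\Phi$, we obtain a local section
$$\sigma(x)=If(\cdot,x-x_0)+\Theta(S(x))$$
of $N$.

It remains to differentiate. The map $S$ is Lipschitz into $\mathcal L$. By dominated convergence it is $C^1$ into $L^1$, with $S'(x)h=(0,h,f_\eta h)$, and these operators are uniformly bounded into $\mathcal L$. In particular the first term of $\sigma$ is $C^1$ into $X$. Since $\Theta$ is smooth,
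$$\Theta(S(x+h))-\Theta(S(x))-\Theta'(S(x))S'(x)h=\Theta'(S(x))w_h+O(\|h\|^2),$$
where $w_h=S(x+h)-S(x)-S'(x)h$. Here $\|w_h\|_\infty=O(\|h\|)$ and $\|w_h\|_1=o(\|h\|)$, so by (iv) the right-hand side is $o(\|h\|)$ in $X$.

Thus $(\Theta\circ S)'(x)=\Theta'(S(x))S'(x)$. The difference of these operators at $x'$ and $x$ is
$$\big[\Theta'(S(x'))-\Theta'(S(x))\big]S'(x')+\Theta'(S(x))\big[S'(x')-S'(x)\big].$$
As $x'\to x$, the first term tends to zero by the smoothness of $\Theta$ and the second by (iv). So $\sigma$ is $C^1$.

By (iii), $\sigma(x_0)=Iv_0$ and $\sigma'(x_0)h=I(Ah)$. Finally, the Volterra operator $h\mapsto h-I(Ah)$ is invertible. □

For autonomous inclusions, a condition of this kind is also necessary if sections are required at all points.

**Theorem 4.** *Let $\Phi=\Phi(\xi)$ be solid, continuous and independent of $t$. The following are equivalent.*

*(a) At every point $(x_0,p_0)$ of its graph, $P$ has a local section which is Fréchet differentiable at $x_0$.*

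*(b) At every point of its graph, $P$ has a $C^1$ regular local section.*

*(c) $K$ is locally Lipschitz in the Hausdorff metric, and for each $R$ there is $C_R$ such that every $(\xi,v)\in\operatorname{gr}\Phi$ with $|\xi|\le R$ admits a matrix $A$ with $\|A\|\le C_R$ and*
$$\operatorname{dist}\big(v+A\eta,\ K(\xi+\eta)\big)=o(|\eta|)\quad\text{as }\eta\to0.\tag{10}$$

*Proof.* Clearly (b) implies (a).

Assume (c). Let $(x_0,Iv_0)\in\operatorname{gr}N$ with $v_0$ Borel, and let $R=\|x_0\|_\infty$. Consider the pairs $(t,A)$ such that $\|A\|\le C_R$ and (10) holds at $(x_0(t),v_0(t))$. They form a Borel set, because by continuity (10) can be tested on rational $\eta$. Its projection to $[0,1]$ has full measure, so (JN) gives a measurable selection $A(t)$. The function $\mu(\cdot,1)$ is bounded by $C_R$ plus the Lipschitz constant of $K$ on $(R+1)B$. Theorem 3 now gives (b).

Suppose that (a) holds and (c) fails. Then there are $(\xi_k,v_k)\in\operatorname{gr}\Phi$ with $\xi_k\to\xi$ for which one of the following holds:

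1. for every $k$, no matrix of norm at most $4^k$ satisfies (10) at $(\xi_k,v_k)$;
2. there are $\eta_k\to0$ with $\operatorname{dist}(v_k,K(\xi_k+\eta_k))>4^k|\eta_k|$ for every $k$.

In the second case we have used that the distance to a convex set attains its maximum over $K(\xi_k)$ at a point of $\Phi(\xi_k)$.

Let $J_k=[2\cdot3^{-k},3\cdot3^{-k}]$ for $k\ge1$. Define $x_0\in X$ to be $\xi_k$ on $J_k$, affine between these intervals, and $\xi$ at $0$. Let $v_0$ be a measurable selection of $\Phi(x_0(\cdot))$ equal to $v_k$ on $J_k$. By (a), $N$ has a local section $\sigma$ at $(x_0,Iv_0)$ which is differentiable at $x_0$.

Regard $\eta\in\mathbb R^n$ as a constant function, and let $q_k(\eta)$ be $3^k$ times the increment of $\sigma(x_0+\eta)$ over $J_k$. This is an average of points of $\Phi(\xi_k+\eta)$, so
$$q_k(\eta)\in K(\xi_k+\eta),\qquad q_k(0)=v_k .$$
With $C=2\|\sigma'(x_0)\|+1$ we have
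$$\|q_k'(0)\|\le C3^k,\qquad|q_k(\eta)-v_k|\le C3^k|\eta|,$$
the latter for $\eta$ in a ball independent of $k$. The matrix $q_k'(0)$ satisfies (10) at $(\xi_k,v_k)$. For large $k$ these inequalities exclude both cases. □

## 3. Examples

**Example 1** (Illustration of Theorems 2 and 4). Let $n=1$ and
$$\Phi(\xi)=\{-r(\xi),\,r(\xi)\},$$
where $r$ is continuous and positive. By Theorem 2 there is an entire map $\sigma:X\to X$ such that $\sigma(x)$ is a Lipschitz function and
$$\Big|\frac d{dt}\sigma(x)(t)\Big|=r(x(t))\quad\text{a.e., for every }x\in X.$$
This holds even when $r$ is nowhere differentiable.

At $(\xi,r(\xi))$, condition (10) says that $r(\xi+\eta)\ge r(\xi)+A\eta-o(|\eta|)$, and the point $(\xi,-r(\xi))$ is symmetric. So $P$ has $C^1$ regular sections at all points of its graph if and only if $r$ is locally Lipschitz and has a Fréchet subgradient everywhere.

This is the case for a positive convex $r$ with a dense set of corners, although $\Phi$ then has no $C^1$ section on any interval. It is not the case for $r(\xi)=2-\min\{|\xi|,1\}$.

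**Example 2** (The norm on the values). In Example 1 let $r$ be nowhere differentiable, and let $\sigma$ be any section of $N$ on a nonempty open set. This set contains a function $x$ equal to a constant $\xi$ on some interval $J$. For small constants $\eta$,
$$\int_J\Big|\frac d{dt}\sigma(x+\eta)\Big|\,dt=|J|\,r(\xi+\eta).$$
The right-hand side is not Lipschitz in $\eta$ on any interval. Hence $\sigma$ is not locally Lipschitz, and so not $C^1$, as a map into $W^{1,1}$. In particular Theorem 2, which holds for every $\omega$ with $r/\omega(r)\to0$, fails for $\omega(r)=r$.

Nor can "entire" be replaced by "polynomial". By interpolation, a polynomial in $\eta$ with values in $W^{1,1}$ has its coefficients in $W^{1,1}$, and so it is locally Lipschitz into that space.

**Example 3** (The interior condition). Let $n=2$ and $\Phi(\xi)=\{\pm(1,r(\xi_1))\}$, with $r$ continuous and nowhere differentiable. This multifunction is continuous and compact-valued, and $K$ has the section $0$.

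Suppose that $\sigma$ is a differentiable section of $N$ on a nonempty open set. Choose $x$, $\xi$ and $J$ as in Example 2. The increment of $\sigma(x+(\eta,0))$ over a subinterval of $J$ has the form $q(\eta)\,(1,r(\xi_1+\eta))$. The first component of $\sigma(x)$ has derivative $\pm1$ a.e., so the subinterval can be chosen with $q(0)\ne0$. Then $r(\xi_1+\eta)$ is a quotient of differentiable functions near $\eta=0$, a contradiction. Thus $P$ has no differentiable section on any nonempty open set.

## 4. Final remarks

For solid continuous autonomous inclusions, Theorem 4 determines when the section property required in assumption $(i_2)$ of [11] holds at all $x_0$, and it shows that regularity of the sections then costs nothing. For a single $x_0$, Theorem 3 gives only a sufficient condition.

Assumption $(i_1)$ of [11] also requires every vector in the graph of the Clarke derivative to be tangent to a section. Taking the direction $0$ shows that this forces $DP(x_0;0)0=\{0\}$. That is a restriction on the Clarke derivative itself, and our theorems do not assert it.

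For solid inclusions, Theorem 2 and Corollary 1 replace the continuous dependence obtained in [1], [2], [3], [14] by analytic dependence in the uniform norm. Those papers give other information which we do not recover, such as continuity of the velocities in $L^1$, extreme values, or generation by a single feedback. Examples 2 and 3 show that differentiability is in general impossible in the $L^1$ norm of the velocities, and impossible without an additional hypothesis such as solidity. It would be of interest to find the exact condition when the sets $K(z)$ have empty interior.
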